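# Polynomial-Time Inductive Inference of Flat Monadic Logic Programs without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Shapiro's Model Inference System [22] needs an oracle for every predicate of the program to be inferred. Sakakibara [21] showed that an oracle for the calling predicate is enough for *linear monadic* logic programs. These programs compute exactly the rational sets of trees [13]. By extending Angluin's method [2], he identified them from examples and membership queries in time polynomial in the size $m$ of the counter-examples and the number of states of the minimum tree automaton.

Linearity forbids a term to repeat a variable. It excludes even the following program for complete binary trees, whose denotation is not rational:

$$P(a)\leftarrow\ ,\qquad P(f(x,x))\leftarrow P(x).$$

Later tree automaton learners avoid dead states [10], use positive samples [5], treat weights and compressed counter-examples [14], or compare data labels [16]. Their automata do not compare subtrees. Copying has been studied for string grammars under distributional assumptions [8]. To our knowledge, no polynomial-time query learner has been published for tree automata with equality and disequality tests between brothers, the classical model of Bogaert and Tison [6].

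We remove the linearity condition and keep the other two conditions of [21]: predicates are monadic, and terms are *flat*, that is, of depth at most one. Trees in queries are written with shared subtrees, and counter-examples may be compressed in the same way. The results are as follows.

1. Flat monadic programs, even with inequations $x\ne y$ in their bodies, can be identified in time polynomial in $m$ and in the number of transitions of the smallest deterministic automaton with tests between brothers. The degree of the polynomial does not depend on the alphabet (Theorem 7).
2. Over a fixed alphabet, a target without inequations can be identified by conjectures without inequations. The time is polynomial in $m$ and in the number of *types* of the target program. For a rational target this parameter is at most Sakakibara's number of states (Theorem 8).
3. If heads of depth two are also allowed, no such algorithm exists, under standard cryptographic assumptions (Theorem 9).

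The main obstacle is that replacing a subtree can make two brothers equal higher up in the tree. The oracle's answer then says nothing about the replacement, so the characterization matrix of [21] has entries that no query can fill. General methods for incomplete matrices resort to constraint solvers [15]. We show instead that two trees identified by a conjecture are always joined by a walk that preserves the equalities and inequalities between brothers wherever it substitutes, and in which each step depends on a single guess. The walk may be exponentially long, but it can be built and searched in compressed form.

Several ingredients are borrowed. Deleting a guess after a negative example is Shapiro's contradiction backtracing [22]. Taking new predicates from positive examples follows Ishizaka [11], and measuring progress by covered transitions follows [1, 5]. We also use congruence closure with a proof forest [17], token swapping on graphs [23], straight-line programs [12], and the binary search of Rivest and Schapire [20].

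## 2. Brother automaton and flat monadic logic program

Let $\Gamma$ be a finite ranked alphabet containing a constant, with maximum rank $r\ge1$. Let $\Gamma^T$ be the set of trees over $\Gamma$. Trees are stored, and passed to the membership oracle, as directed acyclic graphs. The *size* of a tree is the number of nodes and edges of its graph. Equality of trees in this form is decidable in polynomial time.

**Definition** A *flat monadic logic program* is a finite set of definite clauses whose atoms have the form $R(x)$ or $R(f(x_{i_1},\dots,x_{i_l}))$, where the variables need not be distinct. Bodies may also contain inequations $x\ne y$. The program is *pure* if it contains no inequation. Let $M$ be its least Herbrand model and $P$ its calling predicate. The program *computes* the set $\{t:P(t)\in M\}$. The *type* of a tree is $\mathrm{tp}(t)=\{R:R(t)\in M\}$, and the *number of types* is the number of values taken by $\mathrm{tp}$.

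The linear monadic programs are the pure programs in which no term repeats a variable.

**Definition** A *shape* of arity $k$ is a term $\varphi=f(x_{i_1},\dots,x_{i_l})$ whose variables are $x_1,\dots,x_k$ in order of first occurrence. For **pairwise distinct** trees $z_1,\dots,z_k$, let $\varphi[z_1,\dots,z_k]$ be the result of substituting $z_i$ for $x_i$. The expression is undefined if two arguments are equal.

Every tree has exactly one decomposition $\varphi[\bar z]$. For example, $f(a,b,a)=\varphi[a,b]$ with $\varphi=f(x_1,x_2,x_1)$. We use the following form of the deterministic automata of [6].

**Definition** A *brother automaton* $A=(Q,\delta,F)$ has a finite set $Q$ of states, a set $F\subseteq Q$ of final states, and a partial map $\delta$ from tuples $(\varphi,q_1,\dots,q_k)$ to $Q$, where $k$ is the arity of $\varphi$. The tuples in the domain of $\delta$ are its *transitions*. We put
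$$\delta(\varphi[z_1,\dots,z_k])=\delta(\varphi,\delta(z_1),\dots,\delta(z_k))$$
when the right side is defined, and $L(A)=\{t:\delta(t)\in F\}$.

An equivalence on $\Gamma^T$ is a *congruence* if $\varphi[\bar z]$ and $\varphi[\bar z']$ are equivalent whenever both are defined and each $z_i$ is equivalent to $z_i'$. Write $t\sim_A t'$ if $\delta(t)=\delta(t')$ or both values are undefined. This is a congruence, and $L(A)$ is a union of its classes.

A *frame* is an expression $\varphi[z_1,\dots,\Box,\dots,z_k]$ with one hole and pairwise distinct *side trees* $z_j$. A *context* $c$ is a finite sequence of frames. The tree $c[y]$ is obtained by putting $y$ into the first frame, the result into the second, and so on. It is undefined if at some frame the inserted tree equals a side tree. If $y\sim_A y'$ and both $c[y]$ and $c[y']$ are defined, then $c[y]\sim_A c[y']$.

**Lemma 1** Fix a flat monadic program and trees $a,a'$ and $f(z_1,\dots,z_l)$.

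(a) If $\mathrm{tp}(a)=\mathrm{tp}(a')$ and $\tau$ is the transposition of $a$ and $a'$ on the set $\Gamma^T$, then $\mathrm{tp}(f(z_1,\dots,z_l))=\mathrm{tp}(f(\tau z_1,\dots,\tau z_l))$.

(b) If the program is pure, $\mathrm{tp}(a)\subseteq\mathrm{tp}(a')$, and $\tau$ maps $a$ to $a'$ and fixes all other trees, then $\mathrm{tp}(f(z_1,\dots,z_l))\subseteq\mathrm{tp}(f(\tau z_1,\dots,\tau z_l))$.

*Proof.* Let $t\sqsubseteq t'$ mean equality of types in case (a) and inclusion of types in case (b). For arbitrary trees $a,a'$, let $\tau_{a,a'}$ be the map described in the respective case. Let $\to$ be the least relation that contains $\sqsubseteq$ and satisfies
$$a\to a'\quad\Longrightarrow\quad f(\bar z)\to f(\tau_{a,a'}\bar z)\ \text{ for all } f,\bar z.$$
It is reflexive. In case (a) it is symmetric, since its converse satisfies the same conditions. So in both cases $a\to a'$ implies $y\to\tau_{a,a'}y$ for every tree $y$. Put
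$$M'=\{R(t): R(t')\in M\text{ for all }t'\text{ with }t\to t'\}\subseteq M .$$

We show that $M'$ is a model. Suppose a ground substitution $\sigma$ makes the body of a clause true in $M'$, and let $R(t)$ be the resulting head. Then $R(t)\in M$. Let $t\to t'$. If $t\sqsubseteq t'$, then $R(t')\in M$.

Otherwise there is a map $\tau=\tau_{a,a'}$ with $a\to a'$ such that the head under $\tau\circ\sigma$ is $R(t')$. Indeed, if the head term is a variable we take $\tau_{t,t'}$, and if not we take the map used to derive $t\to t'$. Each body term $\theta$ is flat, so $\theta\sigma\to\theta(\tau\circ\sigma)$. Hence all body atoms under $\tau\circ\sigma$ lie in $M$. Inequations occur only in case (a), where $\tau$ is injective and preserves them. Thus $R(t')\in M$.

It follows that $M\subseteq M'$, so $t\to t'$ implies $\mathrm{tp}(t)\subseteq\mathrm{tp}(t')$. This proves (b), and by symmetry (a). ∎

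**Proposition 2** A set of trees is computed by a flat monadic program iff it is accepted by a brother automaton. A program with $\nu$ types gives an automaton with $\nu$ states.

*Proof.* Suppose that $\varphi[\bar z]$ and $\varphi[\bar z']$ are defined and $\mathrm{tp}(z_i)=\mathrm{tp}(z_i')$ for all $i$. For $i=1,\dots,k$ in turn, apply to the current tuple the transposition of its $i$-th entry and $z_i'$. This changes $\bar z$ into $\bar z'$ and only transposes trees of equal type. By Lemma 1(a), $\varphi[\bar z]$ and $\varphi[\bar z']$ have the same type. So the types are the states of a brother automaton, with those containing $P$ final.

Conversely, given $A$, let $\mathrm{LP}(A)$ have the clause $P(x)\leftarrow R_q(x)$ for each $q\in F$, and the clause
$$R_q(\varphi)\leftarrow R_{q_1}(x_1),\dots,R_{q_k}(x_k),\ \ x_i\ne x_j\ (1\le i<j\le k)$$
whenever $\delta(\varphi,q_1,\dots,q_k)=q$. By induction on $t$, $R_q(t)$ holds iff $\delta(t)=q$. ∎

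## 3. Characterization graph and compressed walks

Let $L$ be the unknown set of trees.

**Definition** A *characterization graph* $G$ is an undirected graph whose vertex set $S$ consists of all subtrees of finitely many members of $L$. An edge is *false* if every brother automaton accepting $L$ gives different states to its two ends. The graph is *sound* if it is obtained from the complete graph on $S$ by deleting only false edges.

Let $U\supseteq S$ be finite and subtree-closed. The *closure of $G$ on $U$* is the least equivalence on $U$ that contains the edges of $G$ and relates $\varphi[\bar z],\varphi[\bar z']\in U$ whenever it relates each $z_i$ to $z_i'$.

The *constructed automaton* $A_G$ has as states the classes $\langle s\rangle$ of the closure of $G$ on $S$. Its transitions are
$$\delta_G(\varphi,\langle s_1\rangle,\dots,\langle s_k\rangle)=\langle\varphi[s_1,\dots,s_k]\rangle\qquad\text{for }\varphi[s_1,\dots,s_k]\in S.$$
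These are well defined by the closure property. A class is final if it contains a member of $L$.

Let $A=(Q,\delta,F)$ accept $L$. Every tree in $S$ is a subtree of an accepted tree, so it has a state in $A$. A transition of $A$ is *covered* if it is used at the root of a tree in $S$.

**Lemma 3** If $G$ is sound, then $A_G$ has no more states and no more transitions than $A$. Moreover, $A_G$ accepts every $t\in L$ whose run in $A$ uses only covered transitions.

*Proof.* Distinct vertices with the same state in $A$ are adjacent, and so lie in the same class. Therefore vertices that use the same transition of $A$ at the root also give the same transition of $A_G$. This proves both bounds.

Next we show by induction that each subtree $y=\varphi[\bar y]$ of $t$ satisfies $\delta_G(y)=\langle s\rangle$ for some $s\in S$ with $s\sim_A y$. Choose $s=\varphi[\bar s]\in S$ covering the transition at the root of $y$. Then $s_i\sim_A y_i$. The induction hypothesis and soundness give $\delta_G(y_i)=\langle s_i\rangle$, and hence $\delta_G(y)=\langle s\rangle$. For $y=t$ the tree $s$ lies in $L$, so its class is final. ∎

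It remains to find a false edge when $A_G$ accepts too much. Consider $L=\{f(a,b)\}$ and the edge $\{a,b\}$, which makes $A_G$ accept $f(b,a)$. Changing the first argument alone leads to $f(b,b)$, which has a different shape and about which the edge asserts nothing. The two arguments should be exchanged in one step. The next definition allows this.

**Definition** For an edge $e$, let $\equiv_e$ be the least congruence relating its two ends. A *step* is a triple $(z,e,z')$ with $e$ an edge of $G$ and $z\equiv_e z'$. A *walk* of length $l$ is a sequence of steps $(z_0,e_1,z_1),\dots,(z_{l-1},e_l,z_l)$. It *visits* $z_i$ at time $i$. The visited trees need not belong to $S$.

We store walks in an acyclic circuit. Each node of the circuit denotes one of the following:

- a walk of length zero, or a single step;
- the concatenation of two earlier walks with matching ends;
- the reversal of an earlier walk;
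- the *wrapping* $\varphi[z_1,\dots,W,\dots,z_k]$ of an earlier walk $W$ in a frame, provided that $W$ visits none of the side trees.

Wrapping puts every visited tree into the frame and keeps the edges. The result is a walk because each $\equiv_e$ is a congruence. The *depth* of a node is its depth in the circuit. A walk of depth $h$ has length at most $2^h$.

Fix a finite subtree-closed set $U\supseteq S$. With each node we store its length in binary, its two end trees, and the times of its first and last visits to each $y\in U$, if there are any.

**Lemma 4** The data of a new node can be computed in polynomial time, adding at most two nodes to the graph that stores the trees. For a walk of depth $h$, the part between two given times can be represented with $O(h+1)$ new circuit nodes and depth at most $h$. This part, and the edge used at any given step, can be found in polynomial time.

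*Proof.* Only wrapping needs comment in the first claim. Each of its end trees is one symbol applied to stored trees. It visits $y\in U$ at time $i$ iff $y$ decomposes as $\varphi[z_1,\dots,y',\dots,z_k]$ and $W$ visits $y'$ at time $i$. Here $y'\in U$, since $U$ is subtree-closed.

A prefix or suffix is obtained recursively. At a concatenation we cut only the part containing the given time. At a reversal we exchange the roles of prefix and suffix. At a wrapping we cut the inner walk, which still avoids the side trees. This follows one path of the circuit and does not increase the depth. An arbitrary part is a suffix of a prefix. The same descent finds the edge of a given step. ∎

The following lemma is the central one.

**Lemma 5** Let $\varphi[u_1,\dots,u_k]$ and $\varphi[u_1',\dots,u_k']$ belong to $U$. Suppose that for each $i$ a walk $W_i$ from $u_i$ to $u_i'$ of depth at most $h$ is given. Then a walk from $\varphi[\bar u]$ to $\varphi[\bar u']$ can be constructed in polynomial time, with $O(k^2(h+1))$ new nodes and depth $h+O(\log(k+1))$.

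*Proof.* We may assume $k\ge1$. Let $T=\{u_1,\dots,u_k,u_1',\dots,u_k'\}\subseteq U$. A *link* is a walk between two distinct members of $T$ that visits $T$ at no intermediate time.

*Cutting into links.* For each $i$, start with $W=W_i$ and $a=u_i$. While $a\ne u_i'$, do the following.

1. Discard the part of $W$ before its last visit to $a$.
2. Find the first positive time at which $W$ visits $T$, say at $a'$. This time exists because $W$ ends at $u_i'$, and $a'\ne a$.
3. Record the part up to this time as a link. Continue with the rest of $W$ and with $a:=a'$.

No value of $a$ recurs, so fewer than $2k$ links are recorded for each $i$. Each takes a bounded number of applications of Lemma 4. In the undirected graph on $T$ formed by all the links, $u_i$ and $u_i'$ are connected.

*Realizing one transposition.* Let $V$ be a link from $a$ to $a'$, and let $\tau$ be the transposition of $a$ and $a'$. Let $\bar z$ be a tuple of $k$ distinct members of $T$. We construct a walk from $\varphi[\bar z]$ to $\varphi[\tau\bar z]$.

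If neither $a$ nor $a'$ occurs in $\bar z$, we take the walk of length zero. If exactly one occurs, we wrap $V$ or its reversal at that position. This is allowed because the side trees lie in $T\setminus\{a,a'\}$.

Suppose that $z_i=a$ and $z_j=a'$. Write $V$ as a walk $V_0$ from $a$ to some tree $p$, followed by the step $(p,e,a')$. The walk $V_0$ visits no member of $T$ other than $a$. Showing only positions $i$ and $j$, we use
$$(a,a')\ \rightsquigarrow\ (p,a')\ \longrightarrow\ (a',p)\ \rightsquigarrow\ (a',a).$$
The first part wraps $V_0$ at position $i$, and the last part wraps its reversal at position $j$. In both, the side trees lie in $T\setminus\{a\}$. The middle part is a single step with edge $e$, because both tuples have distinct entries and $p\equiv_e a'$.

*Composing transpositions.* The $u_i$ are distinct and so are the $u_i'$. Hence $u_i\mapsto u_i'$ extends to a permutation of $T$ that preserves each component of the graph of links. Such a permutation is a product of at most $|T|^2$ transpositions along links. To find them, take a spanning forest, move to a leaf the element destined for it, delete that leaf, and repeat.

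Starting from $\bar u$, realize these at most $4k^2$ transpositions in order, and concatenate the walks in a balanced binary tree. Each transposition costs $O(h+1)$ nodes and has depth $h+O(1)$. The stated bounds follow. ∎

**Theorem 6** Suppose that $A_G$ accepts a tree $t\notin L$, and that membership in $L$ is known for the trees in $S$. Let $U$ consist of $S$ and the subtrees of $t$. Then a false edge of $G$ can be found with $O(|U|\log|U|)$ membership queries, in time polynomial in the sizes of $S$ and $t$.

*Proof.* Choose $s\in L$ in the class $\delta_G(t)$. The closure of $G$ on $U$ contains the closure on $S$. By induction, it relates each subtree $y$ of $t$ to the members of $\delta_G(y)$. In particular it relates $t$ to $s$.

Compute the closure on $U$ by merging classes, starting from singletons. Maintain a forest whose components are the current classes, with a walk attached to each forest edge. Any two trees in one class are then joined by a walk, namely a balanced concatenation of attached walks and their reversals along a forest path.

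A merge is caused either by an edge of $G$, or by two trees $\varphi[\bar u],\varphi[\bar u']$ whose corresponding arguments already lie in the same classes. In the first case we attach a single step. In the second we attach the walk given by Lemma 5.

There are fewer than $|U|$ merges. Since $k\le|U|$, each increases the maximum depth by $O(\log|U|)$. So all depths are $O(|U|\log|U|)$, and each merge adds polynomially many nodes. We thus obtain a walk from $t$ to $s$ in polynomial time.

Now descend through the circuit. Keep a node $W$ and a context $c$ such that

- $c[z]$ is defined for every tree $z$ visited by $W$;
- exactly one of the two ends $z$ of $W$ has $c[z]\in L$, and we know which.

Initially $W$ is the walk from $t$ to $s$ and $c$ is empty. At a reversal, pass to the inner walk. At a wrapping, pass to the inner walk and add the frame at the inner end of $c$. At a concatenation with common end $z$, ask whether $c[z]\in L$, and pass to the part whose ends receive different answers. Each move preserves both conditions and uses at most one query, of polynomial size.

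The descent cannot end at a walk of length zero, so it ends at a step $(z,e,z')$. Suppose that an automaton $A$ accepting $L$ gave the same state to both ends of $e$. Then $\equiv_e$ would be contained in $\sim_A$, and so $c[z]\sim_A c[z']$. But exactly one of these two trees is in $L$. Hence $e$ is false. ∎

## 4. Inductive inference algorithm for flat monadic logic program

**Input :** An oracle EX() presenting correctly labeled examples of $P$, in such a way that any incorrect conjecture is eventually contradicted, and an oracle MEMBER deciding whether a tree belongs to $L$.

**Output :** A sequence of flat monadic logic programs.

**Procedure :**

```
G := the empty graph;  Examples := ∅;
do forever
    add EX() to Examples;
    while A_G disagrees with some example t in Examples
        if t is positive then
            add the subtrees of t to S;
            join each new vertex to every other vertex;
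            ask MEMBER about each new vertex;
        else
            while A_G accepts t
                find a false edge by Theorem 6 and delete it;
            end;
    end;
    output LP(A_G);
end.
```

The automaton $A_G$ is recomputed whenever $G$ changes. Each tree selected by the outer while loop counts as a *counter-example*. Counter-examples may equally be supplied by equivalence queries. The time bounds below omit the comparison of examples with the current automaton, which takes polynomial time per comparison.

**Theorem 7** Let $L$ be computed by a flat monadic logic program. Let $A$ be any brother automaton accepting $L$, with $n$ states and $d$ transitions. Neither number is given to the algorithm.

**(Correctness)** The algorithm processes at most $nd$ counter-examples and identifies in the limit a flat monadic program computing $L$. Every constructed automaton has at most $n$ states and $d$ transitions. In particular, the last one has the minimum number of both.

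**(Time complexity)** Let $m$ be the largest size of a counter-example so far. The algorithm has then asked $O((dm)^3\log(dm+1))$ membership queries, and its total time is bounded by a polynomial in $d$ and $m$ whose degree does not depend on $\Gamma$. For fixed $\Gamma$, this is a polynomial in $n$ and $m$.

*Proof.* Only false edges are deleted, so $G$ is always sound. Lemma 3 gives the bounds on $A_G$. They hold for every $A$ accepting $L$, which gives minimality once $A_G$ is correct.

By Lemma 3, a positive counter-example uses an uncovered transition of $A$. This transition is covered once the subtrees of the example are added. So there are at most $d$ positive counter-examples, and $|S|\le dm$.

The inner loop terminates because each round deletes an edge. While $S$ is fixed, deleting edges can only refine the closure, and the closure determines $A_G$. Processing a negative counter-example changes $A_G$, so it increases the number of classes. That number lies between $1$ and $n$. Hence at most $n-1$ negative counter-examples follow each positive one before the next arrives. None precedes the first positive one, since the initial automaton accepts nothing.

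There are therefore at most $nd$ counter-examples. The conjecture made after the last one is never contradicted, and so is correct.

A deleted edge is never restored, so Theorem 6 is applied at most $(dm)^2$ times, always with $|U|\le(d+1)m$. At most $dm$ further queries label the vertices. This gives the bounds on queries and time. Finally, each symbol has at most $r^r$ shapes, so $d\le|\Gamma|(rn)^r$. ∎

## 5. Conjectures without inequations

The program $\mathrm{LP}(A_G)$ may contain inequations even if the target is pure. They cannot simply be erased. For example, the minimum automaton for $\{f(a,b),f(b,a)\}$ gives $a$ and $b$ the same state, and erasing its inequation admits $f(a,a)$.

**Theorem 8** Fix $\Gamma$. There is an algorithm with the same oracles that outputs only pure flat monadic programs and identifies in the limit every set $L$ computed by such a program. If some pure program for $L$ has $\nu$ types, then the total time is polynomial in $\nu$ and $m$, and the number of counter-examples is polynomial in $\nu$. The algorithm is not given $\nu$.

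The linear program of a complete deterministic tree automaton with $n$ states has at most $n$ types. So on the targets of [21] the bound is polynomial in the same parameters as there.

*Proof.* We run the algorithm of Section 4, and before each output we try to convert $B=A_G$ into an equivalent pure program. By Proposition 2 and Lemma 3, $B$ has at most $\nu$ states. We keep an integer $K$, initially $r$.

*Small and large states.* Call a state of $B$ *small* if at most $K$ trees reach it, and *large* otherwise. Suppose that $\varphi[\bar z]$ has a state. For each tree $z$ with the same state as $z_i$, applying the transposition of $z_i$ and $z$ to $\bar z$ gives a tree with the same state as $\varphi[\bar z]$. These trees are distinct. So a tree with an argument in a large state has either a large state or no state.

We compute a list of trees for each state. Starting from empty lists, repeatedly form a tree $\varphi[\bar z]$ from listed trees, and add it to the list of its state if it is new and that list has at most $K$ members. For fixed $\Gamma$ this ends in time polynomial in $\nu$ and $K$.

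At the end, each list either is *full*, with $K+1$ members, or contains all trees of its state. To see this, use induction on a tree $y$ whose list is not full. Its arguments with lists that are not full are listed. If some argument had a full list, we could replace all such arguments by distinct listed trees of the same states, since $K\ge r$. The transpositions above would then give $K+1$ candidates for the list of $y$, a contradiction. So all arguments of $y$ are listed, and hence so is $y$.

*The pure program.* A *sort* is either a large state or an individual tree with a small state. Every tree with a state thus has a sort. Call a tuple of sorts *admissible* if no individual tree occurs twice in it.

An admissible tuple $\bar p$ of length at most $r$ is the tuple of sorts of some distinct listed trees $\bar z$. The sort of $\varphi[\bar z]$ depends only on $\varphi$ and $\bar p$. Denote it by $\eta(\varphi,\bar p)$. Put $\eta(\varphi,\bar p)=\bot$ if this tree has no state, if $\bar p$ is not admissible, or if $\bar p$ contains $\bot$.

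Then $\eta$ is an ordinary deterministic tree automaton over the alphabet of shapes, whose accepting states are the sorts of the trees in $L(B)$. Let $\mathrm{LP}_K$ have the clauses
$$R_p(\varphi)\leftarrow R_{p_1}(x_1),\dots,R_{p_k}(x_k)\qquad\text{for }\eta(\varphi,\bar p)=p\ne\bot,$$
and $P(x)\leftarrow R_p(x)$ for each accepting sort $p$.

A tree of shapes *expands* to a tree over $\Gamma$ by substitution, with equal arguments now permitted. The program $\mathrm{LP}_K$ is pure and computes the expansions of the trees accepted by $\eta$. These include all members of $L(B)$.

*Defects.* Suppose that $\eta(\varphi,\bar p)=p\ne\bot$ and $p_i=p_j$ with $i<j$. Then $p_i$ and $p$ are large. Let $\varphi'$ be the shape obtained by identifying $x_j$ with $x_i$ and renumbering. Let $p'$ be the value of $\eta$ on $\varphi'$ and the tuple $\bar p$ without its $j$-th entry. It is large or $\bot$.

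We call this situation a *defect* if some one-hole tree of shapes is accepted by $\eta$ with $p$ in the hole and rejected with $p'$ in the hole. Above the hole, the first run has only large states, and the second only large states or $\bot$. So breadth-first search on pairs of states finds a defect in polynomial time if there is one, with the hole at depth at most $\nu(\nu+1)$.

Suppose there is no defect. In a tree of shapes accepted by $\eta$, identify two equal children of a node, changing $\varphi$ to $\varphi'$. This preserves both acceptance and the expansion, and makes the tree smaller. When no equal children remain, the tree is the recursive decomposition of its expansion, which $B$ therefore accepts. So $\mathrm{LP}_K$ computes exactly $L(B)$, and we output it.

*Using a defect.* Suppose a defect is found. The side sorts at each node above the hole form an admissible tuple. Choosing distinct listed trees for them gives a context $c$. Also choose distinct listed trees for the arguments of $\varphi$ other than the $i$-th and $j$-th. For distinct $b,b'$ in the list of $p_i$, both different from these other arguments, put
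$$y=\varphi[\dots,b,\dots,b',\dots],\qquad y'=\varphi'[\dots,b,\dots].$$
Whenever $c[y]$ and $c[y']$ are both defined, $B$ accepts the first and rejects the second. Ask MEMBER about all such trees. If an answer disagrees with $B$, add that example to Examples and return to the outer while loop. Otherwise increase $K$ by one and repeat the conversion.

We claim that $K$ never exceeds $\nu+r+r\nu(\nu+1)$. Frames act injectively, so each side tree of $c$ makes $c[\,\cdot\,]$ undefined on at most one tree. Discard from the list of $p_i$ the other arguments of $\varphi$, and every tree that is the $i$-th argument of a tree on which $c$ is undefined. At least $K+1-r-r\nu(\nu+1)$ trees remain. Every pair of them has been tested.

If two of them, $b$ and $b'$, had the same type in the target program, Lemma 1(b) would give $\mathrm{tp}(y)\subseteq\mathrm{tp}(y')$. Applying it again at each frame would give $\mathrm{tp}(c[y])\subseteq\mathrm{tp}(c[y'])$. Then $c[y]\in L$ would imply $c[y']\in L$, and one of the two answers would disagree with $B$. So $K$ is increased only when $K+1-r-r\nu(\nu+1)\le\nu$, which proves the claim.

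All lists, and all counter-examples found by the conversion, therefore have size polynomial in $\nu$. Theorem 7 applies to these counter-examples as well as to those from EX, with $n\le\nu$ and $d\le|\Gamma|(r\nu)^r$. Each failed conversion yields a counter-example or increases $K$. A successful one is reused until $A_G$ changes. The bounds and convergence follow. ∎

## 6. Terms of depth two

We use two published results. Angluin and Kharitonov [3] proved that Boolean formulas are not polynomially predictable from random examples and membership queries, provided that one of the following is intractable: testing quadratic residues modulo a composite, inverting RSA, or factoring Blum integers. By Barrington's theorem [4], a formula of size $s$ has a branching program of width five and length polynomial in $s$.

The reduction below combines the repetition of the input used by Pitt and Warmuth [19] with the familiar use of equality tests to check a computation history (see [9, Chapter 4]).

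**Theorem 9** Let $\Gamma$ consist of a constant $\mathit{nil}$, unary symbols $0$ and $1$, and a ternary symbol $g$. Consider monadic programs without inequations, with flat bodies and head terms of depth at most two, whose number of types is at most the size of the program. Under any of the three assumptions above, these programs cannot be identified from membership queries and counter-examples in time polynomial in the program size and $m$, by any algorithm whose conjectures can be evaluated in polynomial time.

*Proof.* Take a formula of size at most $s$ in $l$ variables. Pad its branching program to a polynomial length $N\ge1$ that depends only on $s$.

There is a deterministic word automaton over $\{0,1,\#\}$ with $O(lN)$ states that accepts only words in $(\{0,1\}^l\#)^N$ and executes the $j$-th instruction on the $j$-th block. It accepts $(w\#)^N$ iff $w$ satisfies the formula. Write $q_0$ for its initial state and $q\cdot b$ for its transitions. Form the program

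$$
\begin{aligned}
R_{q_0}(g(x,\mathit{nil},\mathit{nil}))&\leftarrow\\
R_{q\cdot b}(g(x,b(y),g(x,y,z)))&\leftarrow R_q(g(x,y,z))&&(b=0,1)\\
R_{q\cdot\#}(g(x,\mathit{nil},g(x,x,z)))&\leftarrow R_q(g(x,x,z))\\
P(x)&\leftarrow R_q(x)&&(q\text{ final}).
\end{aligned}
$$

By induction each tree satisfies at most one $R_q$. So the number of types exceeds the number of states by at most one, and the program belongs to the stated class.

A derivation spells out a word read by the automaton. The first argument of $g$ never changes. The second records the bits read since the last $\#$, and $\#$ can be read only when the two arguments are equal. Hence all blocks of an accepted word are the same word $w$.

The program therefore computes $\{t_w: w\text{ satisfies the formula}\}$, where $t_w$ is the tree built along $(w\#)^N$. This tree has $O(l^2N)$ nodes and depends only on $w$ and $N$. In polynomial time we can construct $t_w$, and we can decide whether a given tree has this form and recover $w$.

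A membership query about a tree is thus answered with at most one query about the formula, and a random example $w$ gives the example $t_w$. Testing conjectures on random examples, as in [2], turns a polynomial-time identification algorithm into a polynomial-time predictor for formulas. This contradicts [3]. ∎

## 7. Concluding remarks

We close by comparing the method with that of [21].

(1) It applies to a strictly larger class, which contains the complete binary trees and the set $\{f(s,t):s\ne t\}$. It still needs oracles only for the calling predicate and generates all other predicates itself.

(2) The number of counter-examples does not depend on their size. The time is polynomial in their compressed size and, in Theorem 7, in the number of transitions actually present. Minimization of automata with tests between brothers was studied in [7]. Here a minimum automaton is obtained from queries, and the closure computation is the usual one of [18].

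(3) The bounds assume that MEMBER accepts trees with shared subtrees. As in [21], they refer to a deterministic measure of the target, which can be exponential in the length of a shortest program. For rational targets the specialized learners are faster, and our conjectures need not be linear.

(4) Subject to the cryptographic assumptions, Theorem 9 shows that flatness cannot be dropped together with linearity.
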